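\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\msP}{\mathsf{P}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tail $\sigma$-Algebras and Polar Sets in LLS Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the tail $\sigma$-algebra of every finite-rank mixture of
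independent distributions. It can contain more than the limits of weighted
averages, and the sets over which this happens are the polar sets of a
potential theory. As an application, we characterize the mixing distributions
at which consistency of the LLS estimator forces its consistency at all others.
\end{abstract}

\maketitle

\section{Introduction}

Linear latent structure (LLS) analysis represents an individual by a point $g$
of a finite-dimensional convex body $Q$. Given $g$, the outcomes
$X_1,X_2,\dots$ of categorical measurements are independent, and the
probability of each outcome is an affine function of $g$. A population is a
mixture of the resulting distributions $\msP_g$ \citep{KAMT}. \citet{KYA}
proved that their estimator is consistent for all mixing distributions exactly
when the $\msP_g$ are pairwise orthogonal. Their proof shows that under this
condition the tail $\sigma$-algebra of the measurements determines $g$.

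What does the tail determine when the condition fails? There is an obvious
guess. Weighted averages of the outcomes recover a linear projection $\pi g$,
whose kernel consists of the directions of finite total Fisher information.
One expects the tail to contain $\pi g$ and nothing else, as it does for a
finite-dimensional linear family of Gaussian shifts.

We show that this guess is wrong, and find where it can fail. For every $g$,
the tail determines precisely the class of $g$ under Kakutani's equivalence
(theorem \ref{th:tail}). These classes are the fibres of $\pi$, except over a
set of boundary points of $\pi Q$ where the fibres break up. The exceptional
sets are governed by a potential theory (theorem \ref{th:main}). For a cylinder
over a ball, projected along its axis, they are exactly the $G_\delta$ subsets
of the sphere that have capacity zero for the kernel $|x-y|^{-2}$. Their
Hausdorff dimension can therefore be two, but never more, however large the
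dimension of the ball. When $Q$ is a polytope, capacity plays no role, and two
elementary axioms describe all partitions that occur
(theorem \ref{th:polytope}).

These results also settle consistency for one mixing distribution $\mu$ at a
time. The estimator is consistent at $\mu$ if and only if $\mu$ is carried by a
pairwise orthogonal family. For some $\mu$ this forces orthogonality on all of
$Q$, and theorem \ref{th:decisive} characterizes them. For example, the uniform
distribution on $S^{k-1}\times[-1,1]$ has this property if and only if
$k\ge4$.

The closest earlier work is \citet{KYA}. It assumes orthogonality on all of
$Q$, and credits A.~Yashin with the consistency criterion for countable
families. For general uncountable families, pairwise orthogonality does not
allow one to recover the parameter \citep{MPW}. Tail $\sigma$-algebras of
mixtures were studied by \citet{Olshen} for exchangeable sequences and by
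\citet{EJ} for monotone latent variable models. Recovery of $\pi g$ is a least
squares argument \citep{Drygas}, familiar in factor analysis as factor
determinacy \citep{Guttman,Peeters}. We iterate it on smaller and smaller
slices of $Q$, in the manner of facial reduction \citep{BW}.
Theorem \ref{th:main} is modelled on the description of the infinities of a
potential by \citet{Deny} and \citet{Choquet}, and its proof borrows a
parametrization of convex surfaces from \citet{Dudley}. The relations in theorem
\ref{th:polytope} form a subclass of the convex congruences described by
\citet{SW}. We know of no earlier connection between tail $\sigma$-algebras of
latent structure models and capacity.

Section \ref{sec:prelim} collects the facts that we quote, and section
\ref{sec:problem} states the problem. The theorems are in section
\ref{sec:main}, where they are deduced from the lemmas of section
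\ref{sec:lemmas}. The last section compares the results with laws of large
numbers and says what remains unclassified.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notions and notation}

A \emph{convex body} is a compact convex set with nonempty interior. It is
\emph{strictly convex} if its boundary contains no segment. For a nonempty
compact convex set $C$, let $V_C$ be the linear span of $C-C$, and let $z_C$ be
the centroid of $C$ in its affine hull.

If $x$ is a relative interior point of $C$, for instance $z_C$, there is a
constant $\gamma=\gamma(C,x)$ such that
\begin{equation}
\label{eq:harnack}
\max_C a\le\gamma\,a(x)
\qquad\text{for every affine $a$ that is nonnegative on $C$.}
\end{equation}
Indeed, for some $t>0$ all points $x+t(x-g)$, $g\in C$, lie in $C$, and so
$t\,a(g)\le(1+t)a(x)$.

A boundary point of a convex body $D$ is \emph{round} if it lies on the
boundary of a ball contained in $D$ and on the boundary of a ball containing
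$D$. We call $D$ \emph{smoothly curved} if $\partial D$ is of class $C^2$ and
has positive curvature. Such a body is strictly convex, and all its boundary
points are round by Blaschke's rolling theorem \citep[\S3.2]{Schneider}.

\subsection{Kakutani's criterion}
\label{subsec:kakutani}

For an affine function $a$ that is nonnegative at $g$ and $g'$, put
\[
\varkappa(a;g,g')=\Bigl(\sqrt{a(g)}-\sqrt{a(g')}\Bigr)^2 .
\]
This quantity is jointly convex in $(g,g')$ and homogeneous of degree one in
$a$. With $\Delta=|a(g)-a(g')|$ one has
\begin{equation}
\label{eq:kappa}
\varkappa\cdot\Bigl(\sqrt{a(g)}+\sqrt{a(g')}\Bigr)^2=\Delta^2,
\qquad \varkappa\,a(g)\le\Delta^2,\qquad \varkappa\le\Delta .
\end{equation}

Consider two product measures with marginal probabilities $p_{jl}$ and
$p'_{jl}$, where $j$ is the coordinate and $l$ is its value. They are
orthogonal if and only if $\prod_j\sum_l(p_{jl}p'_{jl})^{1/2}=0$
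(\citealp{Kakutani}; see \citealp[\S5.1]{KYA}). This happens exactly when
$\sum_{j,l}(\sqrt{p_{jl}}-\sqrt{p'_{jl}})^2=\infty$, or when for some $j$ the
two marginals have disjoint supports.

\subsection{Capacity}

The \emph{energy} of a measure $\sigma$ on a Euclidean space is
\[
\mcE(\sigma)=\iint|x-x'|^{-2}\,\sigma(dx)\,\sigma(dx').
\]
The exponent is $2$ in every dimension. A bounded Borel set has \emph{capacity
zero} if it carries no probability measure of finite energy. This property is
preserved by bi-Lipschitz maps. We use two standard facts.

\begin{enumerate}
\item[(P1)] A bounded Borel set of finite two-dimensional Hausdorff measure has
capacity zero. A Borel set of capacity zero has Hausdorff dimension at most $2$
\citep[Chapter 8]{Mattila}.
\item[(P2)] Let $n\ge3$, and let $\Gamma$ be the Bessel kernel of order
$(n-2)/2$ on $\mbR^n$. It is positive, even and integrable, and
$\|\Gamma*\sigma\|_2^2\le A_n\mcE(\sigma)$ for a constant $A_n$. If
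$F\subset\mbR^n$ has capacity zero, there is a nonnegative $\phi\in L^2$ with
$\Gamma*\phi=\infty$ everywhere on $F$ \citep[\S\S1.2, 2.3, 2.5]{AH}.
\end{enumerate}

\section{The problem}
\label{sec:problem}

Let $Q\subset\mbR^d$ be a convex body. A \emph{model on $Q$} is a family of
affine functions $\beta_{jl}$, $j\ge1$, $1\le l\le L_j$, such that
\[
\sum_l\beta_{jl}=1\quad\text{for all }j,\qquad
Q=\{g\mid\beta_{jl}(g)\ge0\text{ for all }j,l\}.
\]
This is the setting of \citet{KYA} with rank $K=d+1$, written in affine
coordinates. Let $\msP_g$ be the distribution on
$\mcA=\prod_j\{1,\dots,L_j\}$ under which the coordinates $X_j$ are independent
and $\msP_g(X_j=l)=\beta_{jl}(g)$. Put $\mcF^n=\sigma(X_1,\dots,X_n)$ and
$\mcF^\infty=\sigma(X_1,X_2,\dots)$, and let $\mcX$ be the tail
$\sigma$-algebra.

A mixing distribution $\mu$ on $Q$ defines the measure
$\nu(dg,d\omega)=\mu(dg)\msP_g(d\omega)$ on $Q\times\mcA$, whose first
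coordinate is denoted by $G$. The LLS estimator $\hat\mu_n$ is the law of
$\Expec(G\mid\mcF^n)$. It converges weakly to the law of
$e=\Expec(G\mid\mcF^\infty)$. We say that it is \emph{consistent at $\mu$} if
the limit is $\mu$. Since $\Expec|G-e|^2=\Expec|G|^2-\Expec|e|^2$, consistency
at $\mu$ is equivalent to $G=e$ $\nu$-a.s.

By the zero-one law,
\[
hA=\{g\in Q\mid\msP_g(A)=1\}
\]
defines a homomorphism from $\mcX$ to the Borel sets of $Q$. \citet{KYA}
introduced it and proved that it is onto modulo null sets when the $\msP_g$ are
pairwise orthogonal. We ask:

\begin{itemize}
\item \emph{What is the range of $h$ in an arbitrary model, and which
$\sigma$-algebras on $Q$ occur as such ranges?}
\end{itemize}

Write $g\sim g'$ if $\sum_{j,l}\varkappa(\beta_{jl};g,g')<\infty$. By the
triangle inequality in $\ell^2$ this is an equivalence relation. We call it the
\emph{Kakutani relation} of the model, and denote its classes by $[g]$. If
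$g\sim g'$, then for large $n$ the laws of $(X_n,X_{n+1},\dots)$ under $\msP_g$
and $\msP_{g'}$ are not orthogonal. The zero-one law therefore gives
\begin{equation}
\label{eq:sametail}
g\sim g'\quad\Longrightarrow\quad\msP_g=\msP_{g'}\text{ on }\mcX .
\end{equation}

In constructing models one may ignore the normalization of probabilities.

\begin{proposition}
\label{pr:realize}
Let $\{a_i\}$ be a countable family of affine functions that are nonnegative on
$Q$. There is a model on $Q$, with binary measurements, in which $g\sim g'$ if
and only if $\sum_i\varkappa(a_i;g,g')<\infty$.
\end{proposition}

\begin{proof}
Write $Q=\bigcap_{m\ge1}\{a'_m\ge0\}$ with $a'_m$ affine and $a'_m\le2^{-m}$ on
$Q$. Adding the $a'_m$ to the family changes the series by at most $1$. For
each member $a$ of the enlarged family, choose a positive integer
$n\ge2\max_Qa$ and take $n$ binary measurements with success probability
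$p=a/n$. Since $p\le\frac12$ on $Q$, (\ref{eq:kappa}) gives
$\varkappa(1-p;g,g')\le\varkappa(p;g,g')$. Hence these measurements together
contribute between $\varkappa(a;g,g')$ and $2\varkappa(a;g,g')$.
\end{proof}

For a nonempty compact convex $C\subseteq Q$, define the total Fisher
information at $z_C$ and the subspace on which it is finite:
\[
I_C(v)=\sum_{j,l}\frac{\ip{\nabla\beta_{jl}}{v}^2}{\beta_{jl}(z_C)}
\quad(v\in V_C),\qquad
N_C=\{v\in V_C\mid I_C(v)<\infty\}.
\]
If $\beta_{jl}(z_C)=0$, then $\beta_{jl}$ vanishes on $C$ by
(\ref{eq:harnack}). Here and below such terms are read as zero. We call $N_Q$
the \emph{null space} of the model.

Given a subspace $N\subseteq\mbR^d$, let $\pi$ be the orthogonal projection
onto $N^\perp$. The set $D=\pi Q$ is a convex body in $N^\perp$, and the
\emph{fibre} over $y\in D$ is $Q\cap\pi^{-1}(y)$. (If $D$ is a single point,
that point counts as interior.) When $N=N_Q$, the \emph{split set} of the model
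is the set of $y\in D$ whose fibre meets more than one class. The following
example shows that it can be the whole boundary of $D$.

\begin{example}
\label{ex:disc}
Let $Q=\{(y,t)\in\mbR^2\times\mbR\mid|y|\le1,\ 0\le t\le1\}$. Apply proposition
\ref{pr:realize} to infinitely many copies of $1+y_1$ and $1+y_2$, together
with the functions
\[
m^2(1-\ip{u}{y})+t,
\]
where $m=2,4,8,\dots$ and $u$ runs over $m$ equally spaced unit vectors. Points
with different $y$ are inequivalent. Consider $(y,t)$ and $(y,t')$ with
$t\ne t'$. If $|y|<1$, the $m$-th group contributes at most $1/(m(1-|y|))$, so
the two points are equivalent. If $|y|=1$, every group contains a $u$ with
$m^2(1-\ip{u}{y})\le5$ and contributes at least $(t-t')^2/24$, so they are not.
The split set is the unit circle.
\end{example}

The general answer uses the following notion. A \emph{reciprocal series} on a
convex body $D$ is a finite or infinite series
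\[
\sum_i\frac1{f_i(y)},\qquad f_i\text{ affine and strictly positive on }D,
\]
that converges at some interior point of $D$. By (\ref{eq:harnack}) it then
converges at every interior point. Its \emph{divergence set} is thus a
$G_\delta$ subset of $\partial D$. Borrowing the term from potential theory, we
call a set \emph{polar} if it is contained in a divergence set.

\section{Main theorems}
\label{sec:main}

The first theorem reduces the tail $\sigma$-algebra to the Kakutani relation.
The next two describe the relations that occur. The last applies this
description to consistency.

\begin{theorem}
\label{th:tail}
In every model, each class $[g]$ is the intersection of $Q$ with an affine
subspace. Its centroid $c(g)$ is a Borel function of $g$, and there is an
$\mcX$-measurable map $\varphi:\mcA\to Q$ such that
\[
\msP_g(\varphi=c(g))=1\qquad\text{for every }g\in Q.
\]
Moreover:
\begin{enumerate}
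\item the range of $h$ consists exactly of the Borel sets that are unions of
classes;
\item for every $\mu$, the $\sigma$-algebras $\mcX$ and $\sigma(c(G))$ coincide
up to $\nu$-null sets;
\item the estimator is consistent at $\mu$ if and only if $\mu$ is carried by a
Borel set $B$ such that the $\msP_g$, $g\in B$, are pairwise orthogonal.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lm:slices} gives the form of the classes. It obtains $[g]$ as the
last of the sets $C_0(g)=Q$, $C_{i+1}(g)=\Psi(C_i(g),g)$, $i<d$. By lemma
\ref{lm:borel}, $c$ is Borel. With $T$ from lemma \ref{lm:lln}, put
\[
\widehat C_0(\omega)=Q,\qquad
\widehat C_{i+1}(\omega)=
\Psi\bigl(\widehat C_i(\omega),T(\widehat C_i(\omega),\omega)\bigr),
\]
and let $\varphi(\omega)$ be the centroid of $\widehat C_d(\omega)$. This map
is Borel and is unaffected by changing finitely many coordinates of $\omega$,
so it is $\mcX$-measurable.

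Fix $g$. If $\widehat C_i=C_i(g)$ $\msP_g$-a.s., then lemma \ref{lm:lln},
applied to the nonrandom set $C_i(g)$, gives $\widehat C_{i+1}=C_{i+1}(g)$
$\msP_g$-a.s. Hence $\varphi=c(g)$ $\msP_g$-a.s.

(1) Every $hA$ is a union of classes by (\ref{eq:sametail}). Conversely, if a
Borel set $B$ is a union of classes, then $h(\varphi^{-1}B)=c^{-1}B=B$.

(2) We have $c(G)=\varphi$ $\nu$-a.s. Also, each $A\in\mcX$ agrees up to a
$\nu$-null set with $\{G\in hA\}=\{c(G)\in hA\}$.

(3) If $G=e$ $\nu$-a.s., take $B=\{g\mid\msP_g(e=g)=1\}$.

Conversely, let $B$ be given, and let $C$ be a class with centroid $z$. For
$g\in C$, the density of $\msP_g$ with respect to $\msP_z$ on $\mcF^n$ has
second moment
\[
\prod_{j\le n}\Bigl(1+\sum_l
\frac{\ip{\nabla\beta_{jl}}{g-z}^2}{\beta_{jl}(z)}\Bigr)\le\exp I_C(g-z).
\]
The bound is finite by lemma \ref{lm:fisher}, so $\msP_g\ll\msP_z$. A dominated
family of pairwise orthogonal probability measures is countable. Thus
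$B\cap C$ is countable, and the $\msP_g$, $g\in B\cap C$, have disjoint
carriers.

Put $r_n(\mu)=\Expec|G-\Expec(G\mid\mcF^n)|^2$, and disintegrate
$\mu=\int\mu_z\,\lambda(dz)$ along $c$. For $\lambda$-almost every $z$, the
measure $\mu_z$ is carried by $B\cap[z]$, and so $r_n(\mu_z)\to0$. Since $c(G)$
is $\nu$-a.s. equal to the $\mcF^\infty$-measurable map $\varphi$,
\[
\Expec|G-e|^2\le\Expec\bigl|G-\Expec(G\mid\mcF^n,c(G))\bigr|^2
=\int r_n(\mu_z)\,\lambda(dz)\longrightarrow0. \qedhere
\]
\end{proof}

The next theorem is the central one. Parts (1) and (2) hold for every convex
body and connect the Kakutani relation with polar sets. Parts (3)--(5) identify
these sets geometrically.

\begin{theorem}
\label{th:main}
Let $Q\subset\mbR^d$ be a convex body, $N$ a subspace, and $D=\pi Q$.
\begin{enumerate}
\item In every model on $Q$ with null space $N$, each class lies in a fibre and
the split set is polar.
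\item For every divergence set $E\subset D$ there is a model on $Q$ with null
space $N$ in which
\begin{equation}
\label{eq:RE}
g\sim g'\quad\Longleftrightarrow\quad
g=g'\ \text{ or }\ \pi g=\pi g'\notin E .
\end{equation}
If $\dim N=1$, the relation of every model with null space $N$ has this form.
\item If $D$ is strictly convex, the divergence sets are exactly the polar
$G_\delta$ sets.
\item If $\dim D\le3$, the whole boundary $\partial D$ is polar.
\item In every dimension, the round points of $D$ in a polar set form a set of
Hausdorff dimension at most $2$. If $D$ is smoothly curved, a Borel subset of
$\partial D$ is polar if and only if it has capacity zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from lemmas \ref{lm:fisher} and \ref{lm:toseries}. Part (2)
follows from lemmas \ref{lm:fisher}, \ref{lm:toseries} and \ref{lm:tomodel}.
Part (3) is lemma \ref{lm:subseries}.

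Let $\Sigma$ be the set of points of $N^\perp$ at distance $1$ from $D$, and
let $p:\Sigma\to\partial D$ be the nearest point map. It is onto and Lipschitz.
The set $\Sigma$ bounds a convex body. If $\dim D\le3$, it therefore has finite
two-dimensional measure, and capacity zero by (P1). Lemma \ref{lm:capacity} now
gives (4).

The first assertion of (5) and the necessity in the second follow from lemma
\ref{lm:round} and (P1). If $D$ is smoothly curved, the outer unit normal
$\theta(y)$ is a Lipschitz function of $y\in\partial D$. Then $p$ is
bi-Lipschitz, with inverse $y\mapsto y+\theta(y)$, and lemma \ref{lm:capacity}
gives the sufficiency.
\end{proof}

\begin{corollary}
\label{cr:cylinder}
Let $D$ be smoothly curved and $Q=D\times[-1,1]$. The split sets of the models
on $Q$ whose null space is the direction of the last coordinate are exactly the
$G_\delta$ subsets of $\partial D$ of capacity zero. \qed
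\end{corollary}

For polytopes all Kakutani relations can be listed, whatever the dimension of
the null space.

\begin{theorem}
\label{th:polytope}
An equivalence relation $\sim$ on a polytope $Q$ is the Kakutani relation of a
model if and only if it has the following two properties:
\begin{enumerate}
\item[(M)] if $g\sim g'$, then $(1-t)g+tx\sim(1-t)g'+tx$ for all $x\in Q$ and
$t\in[0,1]$;
\item[(L)] if $g\sim g'$ and $g\ne g'$, then all points of $Q$ on the line
through $g$ and $g'$ are equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
Property (M) follows from the joint convexity of $\varkappa$. Property (L)
follows from lemma \ref{lm:slices}; it was first proved in
\citet[\S5.1]{KYA}. Sufficiency follows from lemma \ref{lm:polytope} and
proposition \ref{pr:realize}.
\end{proof}

Call a distribution $\mu$ on $Q$ \emph{decisive} if, in every model on $Q$,
consistency at $\mu$ implies consistency at all mixing distributions. By
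theorem \ref{th:tail}(3), the latter is the same as pairwise orthogonality of
all $\msP_g$. Whether $\mu$ is decisive turns out to be a geometric question.

\begin{theorem}
\label{th:decisive}
A distribution $\mu$ on a convex body $Q$ fails to be decisive if and only if
there are a one-dimensional subspace $N$, a polar set $E\subset\pi Q$ and a
Borel set $B$ carrying $\mu$ with the following property: any two distinct
points of $B$ in the same fibre either lie over $E$ or are the ends of a
longest chord of $Q$ parallel to $N$.
\end{theorem}

\begin{proof}
Suppose that a model is consistent at $\mu$ but not pairwise orthogonal. Two
distinct points are then equivalent, so $N_Q\ne0$ by lemma \ref{lm:fisher}.
Choose a line $N\subseteq N_Q$. Let $E$ be the divergence set given by lemma
\ref{lm:toseries}, and let $B$ be as in theorem \ref{th:tail}(3).

Let $g\ne g'$ be points of $B$ with $\pi g=\pi g'\notin E$. Then $g\sim g'$ and
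$\msP_g\perp\msP_{g'}$. By section \ref{subsec:kakutani}, the laws of some
$X_j$ under $\msP_g$ and $\msP_{g'}$ have disjoint supports. Summing suitable
$\beta_{jl}$ gives an affine $a:Q\to[0,1]$ with $a(g)=0$ and $a(g')=1$. Hence
no chord parallel to $N$ is longer than $[g,g']$.

Conversely, let $N$, $E$ and $B$ be given. Enlarge $E$ to a divergence set and
take a model satisfying (\ref{eq:RE}). Let $v$ be the difference of the ends of
a longest chord parallel to $N$. It is a boundary point of $Q-Q$, so some
linear functional $\ell$ satisfies $\ell(v)=\max_{Q-Q}\ell=1$. Add one binary
measurement with success probability $\ell-\min_Q\ell$. This leaves $\sim$
unchanged and makes the measures at the two ends of every such chord
orthogonal. The $\msP_g$, $g\in B$, are now pairwise orthogonal, so the
estimator is consistent at $\mu$.

On the other hand, two interior points of $Q$ in the same fibre are equivalent,
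and by (\ref{eq:harnack}) their marginals have the same supports. Their
measures are not orthogonal.
\end{proof}

By Fubini's theorem, every absolutely continuous $\mu$ is decisive. For
singular $\mu$ the answer can depend on the dimension.

\begin{corollary}
\label{cr:threshold}
Let $Q$ be the product of the unit ball of $\mbR^k$ and $[-1,1]$. The uniform
distribution $\mu$ on $S^{k-1}\times[-1,1]$ is decisive if and only if
$k\ge4$.
\end{corollary}

\begin{proof}
If $k\le3$, let $N$ be the axis and $E=S^{k-1}$, which is polar by theorem
\ref{th:main}(4).

Let $k\ge4$, and suppose that $N$, $E$ and $B$ are as in theorem
\ref{th:decisive}. If $N$ is the axis, then $E$ has dimension at most $2<k-1$,
so it is a null subset of the sphere. Some fibre over $S^{k-1}\setminus E$ then
contains three points of $B$, which is impossible.

Otherwise $N$ is spanned by a vector $v=(v',\tau)$ with $|v'|=1$. The map
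\[
\iota(y,t)=(y,t)-2\ip{y}{v'}v
\]
preserves the surface measure of $S^{k-1}\times\mbR$. For every small
$\varepsilon>0$ there is therefore a point $g=(y,t)$ with $|t|<\frac12$,
$0<|\ip{y}{v'}|<\varepsilon$ and $g,\iota g\in B$. The chord $[g,\iota g]$ is
parallel to $N$ and is too short to be a longest one. Its midpoint is interior
to $Q$, so it does not lie over $E$. This is again impossible.
\end{proof}

\section{Auxiliary lemmas}
\label{sec:lemmas}

\subsection{Successive slices}

Fix a model. Let $\mcK$ be the space of nonempty compact convex subsets of $Q$,
with the Hausdorff metric. For $C\in\mcK$ and $x\in\mbR^d$, put
$\Psi(C,x)=C\cap(x+N_C)$ if this set is nonempty, and $\Psi(C,x)=C$ otherwise.

\begin{lemma}
\label{lm:fisher}
Let $C\in\mcK$ and $g,g'\in C$. If $g\sim g'$, then $g-g'\in N_C$. The converse
holds when $g$ is a relative interior point of $C$.
\end{lemma}

\begin{proof}
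Let $a=\beta_{jl}$ satisfy $a(z_C)>0$. By (\ref{eq:harnack}) and
(\ref{eq:kappa}),
\[
\Delta^2/a(z_C)\le4\gamma(C,z_C)\,\varkappa(a;g,g').
\]
If $g$ is a relative interior point, then also
\[
\varkappa(a;g,g')\le\Delta^2/a(g)\le\gamma(C,g)\,\Delta^2/a(z_C).
\]
Sum these inequalities over $j$ and $l$.
\end{proof}

\begin{lemma}
\label{lm:slices}
For $g\in Q$ put $C_0(g)=Q$ and $C_{i+1}(g)=\Psi(C_i(g),g)$. Then
$C_d(g)=[g]$. In particular, $[g]$ is the intersection of $Q$ with an affine
subspace.
\end{lemma}

\begin{proof}
By lemma \ref{lm:fisher} and induction, $[g]\subseteq C_i$ for all $i$. If
$N_{C_i}=V_{C_i}$, the same lemma shows that every point of $C_i$ is equivalent
to its centroid. In that case $C_i=[g]$, and the sequence is constant from then
on. Otherwise $\dim C_{i+1}<\dim C_i$. If this happens $d$ times, then
$C_d=\{g\}=[g]$.
\end{proof}

\begin{lemma}
\label{lm:borel}
The centroid $z_C$ and the orthogonal projections onto $V_C$ and $N_C$ are
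Borel functions of $C\in\mcK$. The map $\Psi$ is Borel.
\end{lemma}

\begin{proof}
The uniform distribution on the $\varepsilon$-neighborhood of $C$ depends
continuously on $C$. As $\varepsilon\to0$, it converges weakly to the uniform
distribution on $C$. So the mean $z_C$ and the covariance matrix $R_C$ of the
latter are Borel. The projection onto $V_C$ is
$\lim_{\varepsilon\to0}R_C(R_C+\varepsilon)^{-1}$.

Let $I_n$ be the operator on $V_C$ whose quadratic form is the part of $I_C$
with $j\le n$. For $u\in V_C$,
\[
\ip{(1+\varepsilon I_n)^{-1}u}{u}
=\max_{v\in V_C}\bigl(2\ip uv-|v|^2-\varepsilon\ip{I_nv}{v}\bigr),
\]
and the maximum is attained in the ball $|v|\le|u|$. As $n\to\infty$, the right
side decreases to the maximum of $2\ip uv-|v|^2-\varepsilon I_C(v)$ over
$N_C$. Hence $\lim_{\varepsilon\to0}\lim_n(1+\varepsilon I_n)^{-1}$ is the
projection of $V_C$ onto $N_C$, and this projection is Borel.

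Finally, intersection of compact sets is an upper semicontinuous operation, and
so is Borel. Apply this to $C$ and a sufficiently large ball of $x+N_C$
centered at $x$.
\end{proof}

The next lemma performs one slicing step using only the observations.

\begin{lemma}
\label{lm:lln}
There is a Borel map $T:\mcK\times\mcA\to\mbR^d$ such that $T(C,\omega)$ is
unaffected by changing finitely many coordinates of $\omega$, and
\[
T(C,\cdot)\in g+N_C\quad\msP_g\text{-a.s.}
\qquad\text{for all }C\in\mcK,\ g\in C.
\]
\end{lemma}

\begin{proof}
Write $z=z_C$, and let $W$ be the orthogonal complement of $N_C$ in $V_C$. If
$W=0$, put $T=z$. Otherwise let $b_{jl}$ be the projection of
$\nabla\beta_{jl}$ onto $W$, and define
\[
J_n=\sum_{j\le n}\sum_l\frac{b_{jl}b_{jl}^{\top}}{\beta_{jl}(z)},\qquad
S_n=\sum_{j\le n}\frac{b_{jX_j}}{\beta_{jX_j}(z)} .
\]
For each unit vector $w\in W$ we have $\ip{J_nw}{w}\uparrow\infty$. By
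compactness, the least eigenvalue $\lambda_n$ of $J_n$ on $W$ tends to
infinity.

Let $g=z+w+v\in C$, with $w\in W$ and $v\in N_C$. Since $\sum_lb_{jl}=0$,
\[
\Expec_gS_n=J_nw+\rho_n,\qquad
\rho_n=\sum_{j\le n}\sum_l
\frac{b_{jl}\ip{\nabla\beta_{jl}}{v}}{\beta_{jl}(z)} .
\]
The Cauchy--Schwarz inequality gives
$\ip{\rho_n}{u}^2\le I_C(v)\ip{J_nu}{u}$ for $u\in W$. By (\ref{eq:harnack}),
the covariance of $S_n$ under $\msP_g$ is at most $\gamma(C,z)J_n$. Therefore,
once $\lambda_n>0$,
\[
\Expec_g|J_n^{-1}S_n-w|^2\le\bigl(I_C(v)+d\,\gamma(C,z)\bigr)/\lambda_n .
\]

Let $n_m$ be the least $n$ with $\lambda_n\ge2^m$. Put
$T=z+\lim_mJ_{n_m}^{-1}S_{n_m}$ if the limit exists, and $T=z$ if it does not.
The mean squared errors along $n_m$ are summable, so $T=z+w$ $\msP_g$-a.s.
Finitely many coordinates do not affect $T$, because $J_n^{-1}\to0$.
Measurability follows from lemma \ref{lm:borel}.
\end{proof}

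\subsection{Models and reciprocal series}

In this subsection $R=\max_{g\in Q}|g|$.

\begin{lemma}
\label{lm:toseries}
Let $N$ be a subspace of the null space of a model, and let $D=\pi Q$. There is
a divergence set $E\subset D$ such that all points of the fibre over any
$y\notin E$ are equivalent. If $\dim N=1$, then, in addition, no two distinct
points of the fibre over any $y\in E$ are equivalent.
\end{lemma}

\begin{proof}
For $a=\beta_{jl}$, let $b$ be the length of the projection of $\nabla a$ onto
$N$. If $b=0$, then $a$ is constant on fibres and can be ignored. If $b>0$, put
\[
f_{jl}(y)=\frac{a(y)+2Rb}{b^2},\qquad y\in D.
\]
Here $a$ is regarded as an affine function on $\mbR^d$. For $g\in Q$ we have
$|a(g)-a(\pi g)|\le Rb$, and hence
\begin{equation}
\label{eq:sandwich}
a(g)+Rb\le b^2f_{jl}(\pi g)\le a(g)+3Rb .
\end{equation}
So $f_{jl}$ is strictly positive on $D$, and
$1/f_{jl}(\pi z_Q)\le b^2/a(z_Q)$. The sum of these bounds is the sum of $I_Q$
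over an orthonormal basis of $N$, which is finite. Thus $\sum1/f_{jl}$ is a
reciprocal series. Let $E$ be its divergence set.

Let $g$ and $g'$ lie in the fibre over $y$. Then $\Delta\le2Rb$. By
(\ref{eq:kappa}) and (\ref{eq:sandwich}),
\[
\varkappa(a;g,g')\,b^2f_{jl}(y)\le\Delta^2+3Rb\Delta\le10R^2b^2 .
\]
This proves the first assertion. If $\dim N=1$, then $\Delta=b|g-g'|$. Since
$a(g)$ and $a(g')$ are at most $b^2f_{jl}(y)$, (\ref{eq:kappa}) gives
\[
\varkappa(a;g,g')\ge\frac{|g-g'|^2}{4f_{jl}(y)},
\]
which proves the second.
\end{proof}

\begin{lemma}
\label{lm:tomodel}
For every subspace $N$ and every divergence set $E\subset\pi Q$, some model on
$Q$ has null space $N$ and satisfies (\ref{eq:RE}).
\end{lemma}

\begin{proof}
Let $E$ be the divergence set of $\sum1/f_i$. Use orthonormal coordinates $y_s$
on $N^\perp$ and $t_m$ on $N$. Put $M_i=2R/\min_Df_i$ and
\[
a_{im}(y,t)=M_i^2f_i(y)+M_it_m .
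\]
On $Q$ this function lies between $\frac12M_i^2f_i(y)$ and
$\frac32M_i^2f_i(y)$. For $g$ and $g'$ in the fibre over $y$, (\ref{eq:kappa})
gives
\[
\frac{|g-g'|^2}{6f_i(y)}\le\sum_m\varkappa(a_{im};g,g')
\le\frac{|g-g'|^2}{2f_i(y)} .
\]
Apply proposition \ref{pr:realize} to the $a_{im}$ and to infinitely many
copies of each function $R+y_s$. The copies separate different fibres and
contribute nothing within a fibre, so (\ref{eq:RE}) holds. The class of $z_Q$
is $Q\cap(z_Q+N)$ by (\ref{eq:RE}), and it is $Q\cap(z_Q+N_Q)$ by lemma
\ref{lm:fisher}. Hence $N_Q=N$.
\end{proof}

\subsection{Geometry of polar sets}

In this subsection $D$ is a convex body in $\mbR^k$, $k\ge1$. For a reciprocal
series $\sum1/f_i$ we write $w_i=1/\max_Df_i$. Convergence at one point implies
$\sum w_i<\infty$.

\begin{lemma}
\label{lm:subseries}
Let $D$ be strictly convex. If a reciprocal series diverges on a $G_\delta$ set
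$E$, then some subseries has divergence set exactly $E$.
\end{lemma}

\begin{proof}
Choose positive $\varepsilon_i\to0$ with $\sum w_i/\varepsilon_i<\infty$, and
put
\[
Z_i=\{y\in D\mid w_if_i(y)\le\varepsilon_i\}.
\]
At any point $y$, the terms with $y\notin Z_i$ have a finite sum. Also
$\diam Z_i\to0$. Otherwise a subsequence of $w_if_i$ would converge to a
nonnegative affine function with maximum $1$ that vanishes at two points of
$D$, and the segment between them would lie in $\partial D$.

Write $E=\bigcap_nU_n$, where $U_1\supseteq U_2\supseteq\dots$ are relatively
open in $D$. Examine the terms in order, and let $s_{i-1}$ be the sum of those
kept before the $i$-th. Keep the $i$-th term if and only if there is an integer
$n$ such that
\[
Z_i\subseteq U_n\qquad\text{and}\qquad
s_{i-1}\le n\ \text{ at some point of }Z_i .
\]
Let $s$ be the sum of all the kept terms.

Suppose that $y\in E$ and $s(y)\le n$. For all large $i$ with $y\in Z_i$ we
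have $Z_i\subseteq U_n$, so these terms are kept. Their sum at $y$ is infinite,
a contradiction. Thus $s=\infty$ on $E$.

Suppose that $y\notin U_n$ and $s(y)=\infty$. Some partial sum $s_{i_0}$ then
exceeds $n$ on a neighborhood of $y$. For all large $i$ with $y\in Z_i$, the
set $Z_i$ lies in this neighborhood. If such a term were kept with the integer
$n'$, we would have $n'>n$ and $y\in U_{n'}\subseteq U_n$, which is false. So
only finitely many kept terms have $y\in Z_i$. It follows that $s(y)<\infty$, a
contradiction. Thus $s<\infty$ outside $E$.
\end{proof}

\begin{lemma}
\label{lm:round}
The round points of $D$ that lie in a given divergence set form a Borel set of
capacity zero.
\end{lemma}

\begin{proof}
Write $\bar B(x,r)$ for the closed ball with center $x$ and radius $r$. Let
$Y_m$ be the set of $y\in\partial D$ for which some unit vector $\theta_y$
satisfies
\[
\bar B(y-\theta_y/m,\,1/m)\subseteq D\subseteq\bar B(y-m\theta_y,\,m).
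\]
The sets $Y_m$ are compact and increase to the set of round points.

Let $y\in Y_m$, and let $\theta$ be an outer unit normal at $u\in\partial D$.
Since $y+(\theta-\theta_y)/m\in D$ and $u$ lies in the outer ball,
\[
\ip{\theta}{u-y}\ge\frac{|\theta-\theta_y|^2}{2m},\qquad
\ip{\theta_y}{y-u}\ge\frac{|y-u|^2}{2m}.
\]
Adding these inequalities gives $|\theta-\theta_y|\ge|y-u|/(2m)$. The first of
them now yields $\ip{\theta}{u-y}\ge|y-u|^2/(8m^3)$.

Any affine $f>0$ on $D$ can be written as
$f(y)=f(u)+|\nabla f|\ip{\theta}{u-y}$ for some such pair $(u,\theta)$. We have
$\max_Df\le f(u)+|\nabla f|\diam D$ and $0\le\ip{\theta}{u-y}\le\diam D$.
Therefore
\begin{equation}
\label{eq:quadratic}
f(y)\ge\frac{\max_Df}{\diam D}\ip{\theta}{u-y}
\ge\frac{\max_Df}{8m^3\diam D}\,|y-u|^2,\qquad y\in Y_m .
\end{equation}

Suppose that a probability measure $\sigma$ of finite energy is carried by the
round points at which $\sum1/f_i$ diverges. For large $m$, the compact set
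\[
Y=\Bigl\{x\in Y_m\Bigm|\int|y-x|^{-2}\sigma(dy)\le m\Bigr\}
\]
has positive measure. Given any $u$, let $x$ be a point of $Y$ nearest to it.
Then $|y-x|\le2|y-u|$ for $y\in Y$, so $\int_Y|y-u|^{-2}\sigma(dy)\le4m$. By
(\ref{eq:quadratic}),
\[
\int_Y\sum_i\frac1{f_i}\,d\sigma\le32m^4\diam D\sum_iw_i<\infty .
\]
This contradicts the divergence of the series $\sigma$-a.e.
\end{proof}

\begin{lemma}
\label{lm:capacity}
Let $\Sigma=\{x\in\mbR^k\mid\dist(x,D)=1\}$, and let $p:\Sigma\to\partial D$ be
the nearest point map. If a Borel set $F\subseteq\Sigma$ has capacity zero,
then $p(F)$ is polar.
\end{lemma}

\begin{proof}
We first construct points $x_r\in\Sigma$ and numbers $\alpha_r,\eta_r>0$ such
that
\begin{equation}
\label{eq:discrete}
\sum_r\alpha_r<\infty,\qquad
\sum_r\frac{\alpha_r}{|x-x_r|^2+\eta_r}=\infty\quad\text{for all }x\in F.
\end{equation}
We may assume that $F$ is nonempty. Regard $\mbR^k$ as a subspace of $\mbR^n$,
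$n=\max(k,3)$. Take $\phi$ from (P2), normalized by $\|\phi\|_2=1$, and write
$A=A_n$. Choose $0=M_0<M_1<\dots\to\infty$ with
$\|(\phi-M_i)_+\|_2\le4^{-i}$, and put
\[
\phi_i=\min(\phi,M_{i+1})-\min(\phi,M_i).
\]
Then $\|\phi_i\|_2\le4^{-i}$. Each $\Gamma*\phi_i$ is bounded and continuous,
and their sum is infinite on $F$. Hence every point of $F$ lies in infinitely
many of the compact sets
\[
F_i=\{x\in\Sigma\mid\Gamma*\phi_i(x)\ge2^{-i}\}.
\]

Fix $i$ with $F_i\ne\varnothing$. A probability measure $\sigma$ on $F_i$
satisfies
\[
2^{-i}\le\int\Gamma*\phi_i\,d\sigma\le\|\phi_i\|_2\|\Gamma*\sigma\|_2,
\]
so $\mcE(\sigma)\ge4^i/A$. Let $\mcE_\eta$ be the energy for the kernel
$(|x-x'|^2+\eta)^{-1}$. It is continuous on the compact space of probability
measures on $F_i$, and it increases to $\mcE$ as $\eta\downarrow0$. So
$\min\mcE_\eta>4^i/(2A)$ for some $\eta>0$. Let $\sigma$ attain this minimum.
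Comparing it with $(1-t)\sigma+t\delta_x$ as $t\downarrow0$ gives
\[
\int\frac{\sigma(dx')}{|x-x'|^2+\eta}\ge\mcE_\eta(\sigma)>\frac{4^i}{2A}
\qquad\text{for all }x\in F_i .
\]
The kernel is uniformly continuous, so the integral still exceeds $4^i/(2A)$ on
$F_i$ when $\sigma$ is replaced by a nearby finitely supported probability
measure. Multiply that measure by $2A\,4^{-i}$. We obtain finitely many terms
of the form in (\ref{eq:discrete}), with total weight $2A\,4^{-i}$, whose sum
is at least $1$ on $F_i$. Collecting them over $i$ proves
(\ref{eq:discrete}).

Now write $x_r=u_r+\theta_r$, where $u_r=p(x_r)$ and $\theta_r$ is an outer
unit normal at $u_r$. The functions
\[
f_r(y)=\bigl(\ip{\theta_r}{u_r-y}+\eta_r\bigr)/\alpha_r
\]
are strictly positive on $D$. At an interior point $y$ we have
$1/f_r(y)\le\alpha_r/\dist(y,\partial D)$, so $\sum1/f_r$ is a reciprocal
series. If $x=y+\theta\in F$ with $y=p(x)$, then $\ip{\theta}{u_r-y}\le0$, and
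\[
\ip{\theta_r}{u_r-y}\le\ip{\theta_r-\theta}{u_r-y}\le\tfrac14|x_r-x|^2 .
\]
By (\ref{eq:discrete}), the series diverges at $y$.
\end{proof}

\subsection{Polytopes}

\begin{lemma}
\label{lm:polytope}
Let $\sim$ be an equivalence relation on a polytope $Q$ that satisfies
\textup{(M)} and \textup{(L)}. There is a countable family of affine functions
$a_i$, nonnegative on $Q$, such that $g\sim g'$ if and only if
$\sum_i\varkappa(a_i;g,g')<\infty$.
\end{lemma}

\begin{proof}
We work in the affine hull of $Q$ and use induction on its dimension. The case
of a point is trivial.

By (L), each class $[x]$ is convex. Joining a relative interior point of $[x]$
to the other points of its affine hull, and using (L) again, we find that
$[x]=Q\cap(x+N_x)$, where $N_x$ is the span of $[x]-x$.

Let $x$ be interior to $Q$, and let $g\sim g'$. Write $x=(1-t)g+tx'$ with
$x'\in Q$ and $0\le t<1$. By (M), $x\sim x+(1-t)(g'-g)$, so $g'-g\in N_x$. It
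follows that $N_x$ is the same subspace $N$ for all interior $x$, and that
every class lies in a fibre of the corresponding projection $\pi$. A fibre over
an interior point of $D=\pi Q$ meets the interior of $Q$, so it is a single
class.

Consider a facet $D\cap\{u=0\}$ of $D$, where $u$ is affine and nonnegative on
$D$. The set $F=Q\cap\{u\circ\pi=0\}$ is a proper face of $Q$. By induction,
the restriction of $\sim$ to $F$ is given by functions $a_1,a_2,\dots$ on $F$.
Extend them affinely. After adding a large multiple of $u\circ\pi$ to each, we
may assume that they are nonnegative at all vertices of $Q$, and so on $Q$. Put
\[
\tilde a_i=a_i+2^i|\nabla a_i|^2\,u\circ\pi .
\]
On $F$ these functions agree with the $a_i$. For $g$ and $g'$ in a fibre over a
point $y$ with $u(y)>0$, (\ref{eq:kappa}) gives
\[
\varkappa(\tilde a_i;g,g')\le2^{-i}|g-g'|^2/u(y).
\]
Thus, for two points of one fibre, $\sum_i\varkappa(\tilde a_i;g,g')$ diverges
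exactly when they lie in $F$ and are inequivalent.

Take these families for the finitely many facets of $D$. Add infinitely many
copies of each coordinate of $\pi$, shifted to be nonnegative on $Q$. The
resulting family has the required property.
\end{proof}

\section{Discussion}

\subsection{Comparison with laws of large numbers}

The first slicing step in theorem \ref{th:tail} is a weighted law of large
numbers, and it recovers $\pi g$. Each later step uses weights that depend on
the limits already found. This dependence cannot be avoided: averages with
fixed weights recover nothing beyond $\pi g$ in mean square, even if they are
required to converge only on a small part of $Q$.

\begin{proposition}
Let $B\subseteq Q$ contain $2d+1$ points in general position. Suppose that
$T_n=\sum_{j\le n}t_{nj}(X_j)$ converges in $L^2(\msP_g)$ to a constant
$\psi(g)$ for every $g\in B$. Then $\psi(g)$ is an affine function of $\pi g$,
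where $\pi$ is the projection along $N_Q$.
\end{proposition}

\begin{proof}
Let $B_0$ consist of the $2d+1$ points, and put $z=z_Q$. Two hyperplanes cannot
cover $B_0$. By compactness, there is a constant $A$ such that
$a(z)a'(z)\le A\sum_{g\in B_0}a(g)a'(g)$ for all affine $a,a'$ that are
nonnegative on $Q$. Since
\[
\Var_gT_n=\tfrac12\sum_{j\le n}\sum_{l,l'}
\beta_{jl}(g)\beta_{jl'}(g)\bigl(t_{nj}(l)-t_{nj}(l')\bigr)^2,
\]
we get $\Var_zT_n\to0$. The affine functions $m_n(g)=\Expec_gT_n$ converge on
$B_0$, and hence everywhere, to an affine function that equals $\psi$ on $B$.
For $v\in N_Q$, the Cauchy--Schwarz inequality gives
$\ip{\nabla m_n}{v}^2\le I_Q(v)\Var_zT_n\to0$.
\end{proof}

On the lateral surface in example \ref{ex:disc}, the coordinate $t$ is
therefore determined by the tail, although it is not a mean square limit of
such averages.

\subsection{The role of the rank}

The procedure of lemma \ref{lm:slices} can take all $d$ steps. On a simplex,
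call two points equivalent if their first nonzero barycentric coordinates have
the same index and the same value. This relation satisfies (M) and (L), so it
comes from a model. At the last vertex, each step lowers the dimension by
exactly one.

Finite rank is essential in theorem \ref{th:tail}. If the success probabilities
of binary measurements are drawn independently and uniformly from
$\{\frac13,\frac23\}$, the mixture is fair coin tossing. Its tail is trivial,
although every Kakutani class has mixing measure zero.

When the $\msP_g$ are pairwise orthogonal, all classes are points and one least
squares step suffices. The sets $\varphi^{-1}(g)$ are then explicit disjoint
carriers for all $g\in Q$, as requested in \citet[\S\S6.1, 6.4]{KYA}.

\subsection{Scope of the classification}

Theorem \ref{th:polytope} does not extend to all convex bodies. On the cylinder
of corollary \ref{cr:threshold}, the relation (\ref{eq:RE}) with $E=S^{k-1}$
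satisfies (M) and (L) and has a $\sigma$-compact graph for every $k$. By
theorem \ref{th:main}, it comes from a model exactly when $k\le3$.

We have described all Kakutani relations when $Q$ is a polytope, and for every
$Q$ when the null space has dimension at most one. In the remaining cases,
theorem \ref{th:main} determines the sets over which fibres can be made to
split. We have not classified the ways in which those fibres can split
partially. Theorems \ref{th:tail} and \ref{th:decisive} do not depend on such a
classification and hold for every convex body.

\end{document}
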